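# Revising Multi-Agent Systems a Few Agents at a Time: A Connectivity Threshold for Quantitative Temporal Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracts allow one agent of a multi-agent system to be reimplemented while the others stay unchanged. After a change of requirements, however, the existing contract may exclude every optimal system. We study whether local changes can still lead to one. Given a synchronous finite-state system of $n$ agents and an LTL[$\mathcal F$] specification, can we reach a given target, or some good-enough system, by replacing at most $k<n$ agents at a time, without ever lowering the value on any input?

We settle this question for every architecture in which some input is read by all agents. Each such architecture has a threshold $\lambda$. If the agents read the same inputs and observe one another along a directed graph of vertex connectivity $\kappa$, then $\lambda=n-\kappa$. For $k\ge\lambda$, both problems are 2EXPTIME-complete, and the number of replacements needed is bounded in terms of the architecture alone. For $k<\lambda$, both are undecidable and this number has no computable bound, already for safety requirements. In particular, hiding one output from one agent makes agent-by-agent revision undecidable. If each agent is given a spare version bit, and the source and target agree on their first $n$ steps, the threshold falls to the number of source components of the observation graph.

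## 1 Introduction

Multi-agent systems (MAS) are seldom built once and then left alone. Their agents are maintained by different teams and released at different times, and the system has to work after every release. *Contract-based design* (Benveniste et al. 2018) supports this way of working. Each agent receives an obligation, and any implementation that meets it can be substituted without consulting the other teams.

Dewes and Dimitrova (2025) carried this approach over to the quantitative logic LTL[$\mathcal F$]. Their systems must be *good-enough* (Almagor and Kupferman 2020), that is, attain on every input the best value possible for that input. They show how to verify the replacement of one agent against a fixed contract. They also exhibit a limit of the method. Relaxing the local specification of one agent can raise the best possible value, and then both the contract and the deployed system are out of date.

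In this paper, we ask whether the designer can get from the deployed system to an optimal one by local changes alone. A *$k$-revision* replaces at most $k$ agents and lowers the value on no input. A *$k$-migration* is a finite sequence of $k$-revisions. Neither its length nor the size of its intermediate implementations is bounded in advance. The question does not depend on a particular contract formalism: two good-enough systems are joined by a $1$-migration exactly when they are joined by a chain of overlapping sound contracts.

We answer the question for all architectures that have a commonly read input, and all $k<n$. The answer depends on a single number $\lambda$, which measures how badly the agents observe one another.

- If $k\ge\lambda$, every migration can be shortened to a length that depends only on the architecture. Deciding whether one exists is 2EXPTIME-complete, and one can be constructed when it exists. This covers the full-observation model of Dewes and Dimitrova, where $\lambda=1$.
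- If $k<\lambda$, existence is undecidable, and the length of a shortest migration has no computable bound.

We also determine how far spare version bits lower the threshold for systems with a common start-up phase.

This boundary differs from the one for distributed synthesis, where undecidability comes from incomparable information about the environment (Pnueli and Rosner 1990; Finkbeiner and Schewe 2005). If all agents read all inputs, good-enough synthesis is decidable whatever they see of each other. Yet one unread output already makes $1$-migration undecidable.

Closest in form is combinatorial reconfiguration (Hearn and Demaine 2005; Gopalan et al. 2009; Wrochna 2018), which studies paths between the solutions of a finite constraint problem. Our solution spaces are infinite, and replacing one agent can change what the others do. Work on upgrades provides mechanisms for the coexistence of versions (Ajmani, Liskov, and Shrira 2006; Reitblatt et al. 2012), orders a given set of changes (McClurg et al. 2015), or updates a system during a run (Finkbeiner, Klein, and Metzger 2021; Kröger, Kröger, and Fränzle 2026). In our model each release starts from its initial state, and the intermediate implementations have to be found. To our knowledge, the decidability of this problem has not been studied. The device of first teaching agents to react to a signal, and only then sending it, is familiar from two-phase network updates (Reitblatt et al. 2012) and from the "secret handshake" of Robson (1990).

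The following example shows why observation matters for migration.

**Example 1.1.** Two vehicles share a single lane, and $p_a$ means that vehicle $a$ is on it. From step 1 on, each vehicle must use the lane in every second step:
$$\varphi^a=\bigcirc\Box(p_a\leftrightarrow\neg\bigcirc p_a),\qquad \Psi=\Box\neg(p_1\wedge p_2),\qquad \Phi=\varphi^1\wedge\varphi^2\wedge\Psi .$$
In the deployed system, both wait in step 0 and vehicle 1 takes the odd steps. Now $\varphi^2$ is revised so that its value is halved unless vehicle 2 takes the odd steps.

If the vehicles do not observe each other, no $1$-migration reaches an optimal system, since changing one timetable causes a collision. If vehicle 2 observes vehicle 1, two revisions suffice. First, vehicle 2 is taught to take the odd steps whenever it sees vehicle 1 on the lane in step 0. This changes no execution. Second, vehicle 1 moves to the even steps, starting with step 0.

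## 2 Preliminaries

This section fixes notation and states the known results that we use.

**Languages.** Positions in a word $\sigma$ are numbered from 0, and $\sigma[i]$ is the letter at position $i$. A set of infinite words is a *safety language* if every word outside it has a finite prefix with no extension inside it. We write $[n]=\{1,\dots,n\}$.

**The Specification Language LTL[$\mathcal F$].** An LTL[$\mathcal F$] formula $\Phi$ over propositions $AP$ assigns a value $[\![\Phi,\sigma]\!]\in[0,1]$ to each $\sigma\in(2^{AP})^\omega$. The logic extends LTL by a set $\mathcal F$ of functions on $[0,1]$, and conjunction is minimum. We assume that these functions are computable in polynomial time and include the average $\oplus_{1/2}$.

- **(F1)** A formula $\Phi$ has at most $2^{|\Phi|}$ values. For each value, one can construct a nondeterministic Büchi automaton (NBA) of size $2^{O(|\Phi|^2)}$ accepting the words with that value (Almagor, Boker, and Kupferman 2016).
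- **(F2)** Given an NBA over a fixed alphabet $X\times Y$, one can decide in exponential time whether some Moore machine from $X$ to $Y$ has no trace accepted by the NBA, and construct such a machine (Büchi and Landweber 1969; Pnueli and Rosner 1989).
- **(F3)** LTL realizability is 2EXPTIME-hard (Rosner 1992). One input and one output proposition suffice, since valuations can be sent serially, in frames that the output marks with a fixed pattern.

## 3 Revisions of Multi-Agent Systems

We use the synchronous model of Dewes and Dimitrova (2025), except that an agent need not read every proposition.

**Formal Model.** An *architecture* consists of a finite set $I$ of inputs, a partition of a finite set $O$ of outputs into nonempty sets $O_1,\dots,O_n$, and a *read set* $R_a\subseteq(I\cup O)\setminus O_a$ for each agent $a$. It has a *common input* if some $x\in I$ lies in every $R_a$. Its *observation graph* has an edge $a\to b$ if $O_a\cap R_b\ne\emptyset$.

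A *system* $\mathcal S=\langle M_1,\dots,M_n\rangle$ consists of finite Moore machines, where $M_a$ reads $R_a$ and writes $O_a$. An output at time $t$ thus depends only on what the agent has read before time $t$. On input $\sigma_I\in(2^I)^\omega$, the system produces a unique trace $\mathcal S(\sigma_I)\in(2^{I\cup O})^\omega$.

**Good-Enough Satisfaction.** Given $\Phi$, we write $\mathcal S\preceq\mathcal S'$ if
$$[\![\Phi,\mathcal S(\sigma_I)]\!]\le[\![\Phi,\mathcal S'(\sigma_I)]\!]\quad\text{for all }\sigma_I .$$
A system $\mathcal S$ is *good-enough* if, for every $\sigma_I$, no trace with input $\sigma_I$ has a higher value than $\mathcal S(\sigma_I)$.

A specification is *compositional* if it is a non-decreasing function of local formulas over $I\cup O_a$ and a shared safety formula (Dewes and Dimitrova 2023). Our upper bounds hold for all LTL[$\mathcal F$] specifications. Our lower bounds use only compositional ones.

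**Definition 1 (Migration).** A *$k$-revision* is a pair $(\mathcal S,\mathcal S')$ of systems that differ in at most $k$ agents and satisfy $\mathcal S\preceq\mathcal S'$. A *$k$-migration* of length $r$ is a sequence $\mathcal S_0,\dots,\mathcal S_r$ in which consecutive systems form $k$-revisions.

For a fixed architecture and a fixed $k\geq1$, we consider two problems.

- **Migrate:** given $\Phi$, $\mathcal S$ and $\mathcal S'$, is there a $k$-migration from $\mathcal S$ to $\mathcal S'$?
- **Repair:** given $\Phi$ and $\mathcal S$, is there a $k$-migration from $\mathcal S$ to some good-enough system?

**Chains of Contracts.** A contract whose satisfaction is checked agent by agent determines a set $C_a$ of permitted machines for each agent. We identify the contract with $C_1\times\dots\times C_n$, and call it *sound* if all its members are good-enough. A *chain of $m$ contracts* joins $\mathcal S_0$ to $\mathcal S_m$ if there are systems $\mathcal S_1,\dots,\mathcal S_{m-1}$ such that each pair $\mathcal S_{i-1},\mathcal S_i$ lies in a common sound contract.

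**Proposition 1.** *If a chain of $m$ contracts joins two good-enough systems, so does a $1$-migration of length at most $nm$. If a $1$-migration of length $r$ joins them, so does a chain of $r$ contracts.*

*Proof.* Within a sound contract, the agents can be exchanged one by one, and all good-enough systems have the same values. Conversely, every system in a migration from a good-enough system is good-enough. Two such systems that differ in one agent form a sound contract. ∎

**The Threshold.** The obstacle to migration is a group of agents that can change its outputs without another group noticing.

**Definition 2 (Threshold).** A *blind pair* consists of disjoint nonempty sets $A,B$ of agents such that every $a\in A$ has an output that no agent in $B$ reads. Its *size* is $|A|+|B|$. If all agents read the same inputs, the *threshold* $\lambda$ is the largest size of a blind pair, or $1$ if there is none. Otherwise, $\lambda=n$.

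*Remark.* Suppose that all agents read the same inputs, and that each reads either all or none of the outputs of any other. A set of agents then splits into a blind pair exactly when it induces a subgraph that is not strongly connected. Hence
$$\lambda=n-\kappa,$$
where $\kappa$ is the vertex connectivity of the observation graph: the least number of vertices whose removal leaves a single vertex or a graph that is not strongly connected. The complete graph has $\lambda=1$, a bidirectional ring has $\lambda=n-2$, and an acyclic graph has $\lambda=n$.

## 4 Constructing Migrations

At or above the threshold, long migrations are never needed.

**Theorem 1 (Short Migrations).** *Let $\lambda\le k<n$. If there is a $k$-migration from $\mathcal S$ to $\mathcal S'$, then there is one of length at most*
$$N=2^{|O|}\binom nk(n+1)+n .$$

*Proof Sketch.* On each input, consider the first moment at which the systems of the migration disagree. Because $k\ge\lambda$, the agents that change their action at this moment can be replaced together with all agents that would miss the change. Everyone else can be prepared to notice it, so the whole future can be exchanged at once. Only the sequence of joint actions at this one moment matters, and repetitions in it can be removed. The full proof is in Appendix A. ∎

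The bound is independent of the specification and of the sizes of the systems. Its proof applies to any real-valued function on traces in place of $\Phi$.

**Theorem 2 (Complexity).** *Fix an architecture with a common input, and let $\lambda\le k<n$. Then Migrate and Repair are 2EXPTIME-complete. If a migration exists, one can be constructed in doubly exponential time.*

*Proof Sketch.* The proof of Theorem 1 describes migrations by a constant number of input-output behaviors, subject to an $\omega$-regular condition. We synthesize these behaviors together, as the tracks of one Moore machine. For hardness, we force every migration through a system that realizes a given LTL formula. The full proof is in Appendix A. ∎

## 5 Limits of Modular Revision

Below the threshold, a sequence of revisions can be forced to carry out an arbitrary computation.

**Undecidability.** For an LTL formula $\psi$, call a system *$\psi$-correct* if all its traces satisfy $\psi$. Given $\Psi$, a *walk* is a sequence of $\Psi$-correct systems in which consecutive systems differ in at most $k$ agents.

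**Proposition 2.** *Fix an architecture with a common input, and let $1\le k<\lambda$. Let $T$ be a deterministic two-counter machine or Turing machine, the choice depending on the architecture and on $k$. From $T$ one can compute a safety LTL formula $\Psi$, an LTL formula $\varphi$ that is local to one agent and depends on a bounded prefix only, and systems $\mathcal S,\mathcal S'$ such that:*

1. *$\mathcal S$ and $\mathcal S'$ are $\Psi$-correct, and $\mathcal S'$ is $\varphi$-correct.*
2. *If $T$ halts, there is a walk from $\mathcal S$ to $\mathcal S'$ along which the set of inputs on which $\varphi$ holds never shrinks.*
3. *If a walk of length $r$ leads from $\mathcal S$ to a $\varphi$-correct system, then $T$ halts within $2r$ steps.*

*Proof Sketch.* If there is a blind pair $(A,B)$ of size $k+1$, the implementations in $B$ store a configuration of $T$, and those in $A$ store a transition incident to it. No revision can change both. Otherwise, some agent reads an input that another does not. The second agent then stores a tape, and the first uses its private input to check the tape locally. The full proof is in Appendix B. ∎

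**Theorem 3 (Undecidability).** *Fix an architecture with a common input, and let $1\le k<\lambda$. Then Migrate and Repair are undecidable. For neither problem is the length of a shortest migration bounded by a computable function of the instance.*

*For Migrate, this holds when $\Phi$ is a safety LTL formula that both given systems satisfy. For Repair, it holds when a good-enough system exists and $\Phi$ arises by relaxing one local formula of a compositional safety specification for which $\mathcal S$ is good-enough.*

*Proof.* Apply Proposition 2. For $\Phi=\Psi$, the $k$-migrations from $\mathcal S$ are exactly the walks from $\mathcal S$. Hence $\mathcal S'$ can be reached if and only if $T$ halts.

For Repair, let $\Phi=\Psi\wedge(\mathsf{true}\oplus_{1/2}\varphi)$. With $\mathsf{false}$ in place of $\varphi$, the system $\mathcal S$ is good-enough. Under $\Phi$, it has value at least $1/2$ on every input, so every migration from it is a walk. Conversely, the walk in item 2 is a migration. Since $\mathcal S'$ has value $1$ on every input, the good-enough systems are those that are both $\Psi$-correct and $\varphi$-correct. So one of them can be reached if and only if $T$ halts.

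In both cases, a computable bound on the length would decide the halting problem by item 3. ∎

**Corollary 1.** *For an architecture with a common input and $1\le k<n$, each of Migrate and Repair is decidable if and only if $k\ge\lambda$. For $k=1$, this means that all agents read the same inputs and all outputs of the other agents.*

By Proposition 1, the case $k=1$ also describes chains of contracts in these architectures. If $\lambda=1$, then $N$ contracts suffice whenever any chain exists. If $\lambda>1$, the number of contracts needed has no computable bound, however expressive the contract language is.

**Version Bits.** A designer can prepare for future migrations by reserving signals. In the *versioned* architecture, each agent $a$ has one additional output, which is read by the successors of $a$ in the observation graph and does not occur in $\Phi$. A system of the original architecture is regarded as one that ignores these bits and keeps them false. Two systems *start alike* if, on every input, their outputs agree in the first $n$ steps.

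Let $\rho$ be the number of strongly connected components of the observation graph that have no incoming edge from another component.

**Theorem 4 (Version Bits).** *Fix an architecture with a common input. Consider instances $\mathcal S\preceq\mathcal S'$ that start alike, and allow intermediate systems in the versioned architecture. If $k\ge\rho$, there is always a $k$-migration from $\mathcal S$ to $\mathcal S'$ of length at most $2n$. If $1\le k<\rho$, the existence of a $k$-migration is undecidable.*

*Proof Sketch.* If $k\ge\rho$, one agent in each source component announces the new version, and the others relay it. If $k<\rho$, every revision leaves some source component untouched, and the first construction of Proposition 2 applies. The full proof is in Appendix B. ∎

**Example 5.1.** Consider $n\ge4$ agents on a bidirectional ring, all reading the same nonempty set of inputs. Migration is undecidable even if $n-3$ agents may be replaced at once. With version bits and a common start-up phase, every improvement can be installed one agent at a time.

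## 6 Conclusion

For architectures with a common input, we determined when a multi-agent system can be algorithmically revised a few agents at a time without losing quality. At the threshold $\lambda$, the number of revisions needed changes from having no computable bound to being bounded by a constant. Observing other agents is unnecessary for building an optimal system when everyone reads all inputs, but it governs whether that system can later be changed. We have not classified architectures without a common input, and we have not treated replacements made during a run.

## A Proofs from Section 4

Throughout this appendix, $\lambda\le k<n$. All agents therefore read the same set $J\subseteq I$ of inputs. Put $q=2^{|O|}$.

A *behavior* is a function $f:(2^J)^*\to2^O$ computed by a finite Moore machine. Every system has a behavior, where $f(w)$ is its joint action after the input history $w$. Every behavior is implemented by a *plain* system, in which each agent computes its part of $f$ from the inputs alone. The relation $\preceq$ depends only on behaviors.

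Two joint actions are *adjacent* if they differ in the outputs of at least one and at most $k$ agents. A *split* of behaviors $f,g$ is a prefix-minimal history $w$ with $f(w)\ne g(w)$. We call $f$ and $g$ *close* if $f(w)$ and $g(w)$ are adjacent at every split $w$. A *ladder* of length $m$ is a sequence of behaviors $f_0\preceq\dots\preceq f_m$ in which consecutive behaviors are close.

**Lemma 1.** *The behaviors of the systems in a $k$-migration form a ladder. Two systems with the same behavior are joined by a $1$-migration of length at most $n$.*

*Proof.* Before a split, two systems have produced the same trace. An agent that belongs to both therefore takes the same action at the split. This proves the first claim.

If two systems have the same behavior, so does every system that takes each agent from one of the two. Indeed, by induction on time, every agent has read a prefix of the common trace and so continues it. The agents can thus be exchanged one by one. ∎

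**Lemma 2.** *Let $f\preceq g$ be close. From any system with behavior $f$, a $k$-migration of length at most $\binom nk(n+1)$ leads to a system with behavior $g$.*

*Proof.* For a split $w$, let $\Delta(w)$ be the set of agents whose outputs differ between $f(w)$ and $g(w)$. Let $Z(w)$ be the set of agents outside $\Delta(w)$ that read none of the differing propositions. Then
$$|\Delta(w)\cup Z(w)|\le k .$$
If $Z(w)$ is empty, this holds by adjacency. Otherwise $(\Delta(w),Z(w))$ is a blind pair, whose size is at most $\lambda\le k$.

List the $k$-element sets of agents as $K_1,\dots,K_s$, where $s=\binom nk$. The *index* of a split $w$ is the least $j$ with $\Delta(w)\cup Z(w)\subseteq K_j$. Define $f_j$ to equal $g$ on all splits of index at most $j$ and their extensions, and to equal $f$ elsewhere. Each $f_j$ is finite-state, and $f_0=f$ and $f_s=g$. An input passes through at most one split. Its trace under $f_j$ is therefore its trace under $f$ for small $j$, and its trace under $g$ from some $j$ on. Hence $f_{j-1}\preceq f_j$.

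Fix $j\geq1$. For each agent $b\notin K_j$, define a *bridge* machine. It simulates $f$ and $g$ on the inputs and plays its part of $f_{j-1}$. Suppose it reaches a split $w$ of index $j$. Since $b\notin\Delta(w)$, its action there is the same under $f$ and $g$. Since also $b\notin Z(w)$, we have $f(w)\cap R_b\ne g(w)\cap R_b$. If the outputs it reads in this step are $g(w)\cap R_b$, it follows $g$ from the next step on. Otherwise it continues with $f$.

Combined with plain machines for $f_{j-1}$ in $K_j$, the bridges produce the behavior $f_{j-1}$. Combined with plain machines for $f_j$ in $K_j$, they produce $f_j$. By Lemma 1, the first system can be reached in at most $n$ revisions from any system with behavior $f_{j-1}$. The second is one $k$-revision further. Repeating this for $j=1,\dots,s$ proves the lemma. ∎

**Lemma 3.** *If there is a ladder from $f$ to $g$, then there is one of length $q$.*

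*Proof.* Let $f_0,\dots,f_m$ be the given ladder. Let $W$ be the set of prefix-minimal histories $w$ at which $f_0(w),\dots,f_m(w)$ are not all equal.

Fix $w\in W$. All $f_i$ agree on the proper prefixes of $w$, so consecutive actions in this sequence are equal or adjacent. There are therefore indices
$$0=i_0<i_1<\dots<i_\ell=m$$
such that $f_{i_{j-1}}(w)$ and $f_{i_j}(w)$ are adjacent for all $j\in[\ell]$. To obtain them, take one index from each maximal constant run, choosing $0$ in the first run and $m$ in the last. This is possible because there are at least two runs.

Choose such indices with $\ell$ minimal, by a rule that depends only on the sequence of actions. If $f_{i_s}(w)=f_{i_t}(w)$ with $1\le s<t\le\ell$, we could delete $i_s,\dots,i_{t-1}$. So the actions at $i_1,\dots,i_\ell$ are distinct, and $\ell\le q$. Put $i_j=m$ for $\ell<j\le q$.

For $0\le j\le q$, let $g_j$ equal $f_{i_j}$ on each $w\in W$ and its extensions, using the indices chosen for $w$. On all other histories, let it equal the common value of the $f_i$. Then $g_0=f$ and $g_q=g$. Each $g_j$ is finite-state, since it can be computed by running all $f_i$ in parallel.

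An input passes through at most one $w\in W$, and $i_{j-1}\le i_j$, so $g_{j-1}\preceq g_j$. Finally, on $w$ and its extensions, $g_{j-1}$ and $g_j$ either coincide or take adjacent actions at $w$ itself. Hence they are close. ∎

**Proof of Theorem 1.** By Lemmas 1 and 3, there is a ladder of length $q$ between the behaviors of $\mathcal S$ and $\mathcal S'$. Applying Lemma 2 to each of its steps, we reach a system with the behavior of $\mathcal S'$. By Lemma 1, at most $n$ further revisions lead to $\mathcal S'$. ∎

**Proof of Theorem 2.** *Upper bound.* By Lemmas 1–3, a migration exists if and only if there is a ladder $f_0,\dots,f_q$ that starts with the behavior of $\mathcal S$ and ends with that of $\mathcal S'$. For Repair, it must end with a good-enough behavior.

A tuple of $q+1$ behaviors is one Moore machine from $2^J$ to $(2^O)^{q+1}$. It fails to be the required ladder exactly when one of the following occurs on some input:

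1. At the first position where two consecutive tracks differ, their actions are not adjacent.
2. Some track has a higher value than the next track.
3. Track $0$ deviates from $\mathcal S$.
4. For Migrate, track $q$ deviates from $\mathcal S'$. For Repair, some output sequence has a higher value than track $q$.

An NBA can detect these violations. It guesses the inputs in $I\setminus J$. Where needed, it also guesses two values and an alternative output sequence, and runs two automata from (F1). Since the architecture is fixed, its size is exponential in the instance. By (F2), we can decide in doubly exponential time whether a ladder exists, and construct one. Lemmas 1 and 2 turn it into a migration with polynomial overhead.

*Lower bound.* Choose an output $p_a$ of each agent and a common input $x$. Let $\psi$ be an LTL formula over $x$ and $p_1$. Let $\mathit{mixed}$ say that the $p_a$ are not all equal, and put
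$$\varphi^1=\bigcirc p_1\to\bigcirc\bigcirc\psi,\qquad 
\Psi=(\mathit{mixed}\to\bigcirc p_1)\wedge\Big(\mathsf{true}\oplus_{1/2}\bigwedge_a p_a\Big),\qquad \Phi=\varphi^1\wedge\Psi .$$
Let $\mathcal S$ keep all outputs false. Let $\mathcal S'$ set all $p_a$ at time 0 and nothing afterwards. They have values $1/2$ and $1$, respectively, on every input. Thus every good-enough system sets all $p_a$ at time 0.

Since $k<n$, a migration from $\mathcal S$ to a good-enough system contains a system whose first action is mixed. This system has value at least $1/2$ on every input, so it satisfies $\bigcirc\bigcirc\psi$ on every input. Fixing the other inputs and the first two values of $x$ yields a machine that realizes $\psi$.

Conversely, suppose $\psi$ is realizable. First replace agent 1 by a machine that sets $p_1$ at time 1 and realizes $\psi$ from time 2. Then switch on the initial outputs $p_a$ one by one. Finally, restore agent 1 to its machine in $\mathcal S'$. This is a $1$-migration. Both problems are therefore 2EXPTIME-hard by (F3). ∎

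## B Proofs from Section 5

Walks can be reversed, so our reductions must tolerate backward steps of the simulated machine. We use the following observation, which goes back to Post (1947).

**Lemma 4.** *Consider a directed graph in which every vertex has at most one successor. If a vertex has undirected distance at most $d$ from a vertex $z$ without successor, then it reaches $z$ in at most $d$ forward steps.*

*Proof.* Suppose a vertex reaches $z$ in $i$ steps. Its predecessors reach $z$ in $i+1$ steps, and its successor, if it has one, reaches $z$ in $i-1$ steps. The claim follows by induction on $d$. ∎

### B.1 Proof of Proposition 2: A Blind Pair of Size Greater Than $k$

Shrink the blind pair $(A,B)$ to size exactly $k+1$, keeping both parts nonempty. Then $|A|,|B|\le k$. For $a\in A$, let $p_a$ be an output of $a$ that no agent in $B$ reads. For $b\in B$, let $p_b$ be any output of $b$. Let $x$ be a common input.

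**The configuration graph.** Let $T$ be a deterministic two-counter machine that starts with empty counters and empties them before halting. Halting is undecidable for such machines (Minsky 1967).

A *configuration* consists of two *registers* $(t_1,\nu_1)$ and $(t_2,\nu_2)$, each holding a tag and a counter value. The tags are the instruction labels $s$, marked copies $\bar s$ of them, and a symbol $\bot$. We simulate $T$ so that each step changes only one register. An instruction $s$ on counter 1 that continues with $s'$ updates that counter and changes the tags from $(s,\bot)$ to $(s',\bot)$. An instruction $s$ on counter 2 takes four steps,
$$(s,\bot)\to(s,s')\to(\bar s',s')\to(\bar s',\bot)\to(s',\bot),$$
of which the first tests or updates the counter. Each configuration has at most one successor. The machine halts if and only if the initial configuration $C_{\rm init}$ reaches a fixed configuration $C_{\rm fin}$, which has no successor.

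A *permit* $\pi$ specifies, for $i=1,2$, a set $D_i\in\{\mathbb N,\{0\}\}$ and a set $E_i$ of pairs $(t,d)$, where $t$ is a tag and $d\in\{0,1\}$. Together with numbers $m_1\in D_1$ and $m_2\in D_2$, it describes the *box*
$$\big\{\big((t_1,m_1+d_1),(t_2,m_2+d_2)\big):(t_1,d_1)\in E_1,\ (t_2,d_2)\in E_2\big\}.$$

We use one permit for each kind of step. Suppose the step changes the tag of register $i$ from $t$ to $t'$, while the other register has tag $t''$. We put $E_{3-i}=\{(t'',0)\}$ and $D_{3-i}=\mathbb N$, and define $E_i$ and $D_i$ as follows.

| Step | $E_i$ | $D_i$ |
|---|---|---|
| increment | $\{(t,0),(t',1)\}$ | $\mathbb N$ |
| decrement of a positive counter | $\{(t,1),(t',0)\}$ | $\mathbb N$ |
| successful zero test | $\{(t,0),(t',0)\}$ | $\{0\}$ |
| change of tag only | $\{(t,0),(t',0)\}$ | $\mathbb N$ |

The boxes of these permits are exactly the sets consisting of a configuration and its successor. We add two permits $\pi_{\rm init}$ and $\pi_{\rm fin}$, whose only boxes are $\{C_{\rm init}\}$ and $\{C_{\rm fin}\}$.

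**The specification.** Give permits and tags distinct codes $\langle\cdot\rangle$ of a common length $h\ge1$. The formula $\Psi$ requires that all $p_a$ with $a\in A$ carry the same bit stream $v$, that all $p_b$ with $b\in B$ carry the same stream $u$, and that all other outputs are always false.

Let $i=1$ if $x$ is false at time $h-1$, and let $i=2$ otherwise. The formula further requires that, for some permit $\pi$, some $m\in D_i$ and some $(t,d)\in E_i$,
$$v=\langle\pi\rangle\,1^m\,0^\omega,\qquad u=0^h\,1^{m+d}\,0\,\langle t\rangle\,0^\omega .$$
If $D_i=\mathbb N$, we also allow the limit case $m=\infty$, where $v=\langle\pi\rangle1^\omega$ and $u=0^h1^\omega$. This is a safety language. It is expressible in LTL by a finite disjunction, with a weak until for the block $1^m$.

The formula $\varphi$ says, for one fixed $a\in A$, that $p_a$ begins with $\langle\pi_{\rm fin}\rangle$.

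**Items 1 and 2.** Let $\beta=(\pi,m_1,m_2)$, and let $C$ be a configuration in its box. Define a $\Psi$-correct system $\mathcal S(\beta,C)$ whose agents look only at $x$. The agents in $A$ print $\pi$ and $m_i$, and those in $B$ print register $i$ of $C$. Changing $\beta$ replaces only $A$, and changing $C$ replaces only $B$.

Let $\mathcal S=\mathcal S((\pi_{\rm init},0,0),C_{\rm init})$ and $\mathcal S'=\mathcal S((\pi_{\rm fin},0,0),C_{\rm fin})$. If $T$ halts, we follow its run by alternately installing the box of the next step and the next configuration. At the end we install $\pi_{\rm fin}$. In this walk, $\varphi$ fails on every input until the last system, where it holds on every input.

**Item 3.** Consider the two test inputs $\emptyset^\omega$ and $\emptyset^{h-1}\{x\}\emptyset^\omega$. A $\Psi$-correct system prints the same permit on both, because its first $h$ outputs do not depend on the input at time $h-1$. Call the system *finite* if the limit case occurs on neither test input. For a finite system, the two streams $v$ describe a box, and the two streams $u$ describe a configuration in that box.

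*Claim.* If two $\Psi$-correct systems differ in at most $k$ agents, then they have the same $u$ on both test inputs, or the same $v$ on both.

Since $|A\cup B|=k+1$, some agent in $A\cup B$ is unchanged.

Suppose this agent is in $B$. It reads only inputs, copies of $u$, and outputs that are constantly false. By induction on time, it prints the same $u$ in both systems.

Suppose it is in $A$, and suppose that on a test input the streams $v$ first differ at time $\tau$. Then either $\tau<h$ or $\tau=h+\min(m,m')$, where $m,m'\in\mathbb N\cup\{\infty\}$ are the numbers printed by the two systems. Both streams $u$ begin with $0^h1^{\min(m,m')}$, so they agree before $\tau$. The entire traces thus agree before $\tau$. The unchanged agent then prints the same bit at time $\tau$, a contradiction. This proves the claim.

By the claim, a step of a walk from a finite system leads to a finite system, and it preserves either the configuration or the box. The configuration therefore moves along at most one edge of the configuration graph, in either direction. A $\varphi$-correct system in the walk has configuration $C_{\rm fin}$. By Lemma 4, a walk of length $r$ to such a system implies that $T$ halts within $r$ steps. ∎

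### B.2 Proof of Proposition 2: No Blind Pair of Size Greater Than $k$

In this case $k<\lambda$ forces the agents to read different inputs, and $\lambda=n$. Let $y$ be an input that is read by an agent $c$ and not by an agent $b_0$.

The observation graph is strongly connected. Otherwise some nonempty proper set of agents would have no edge to its complement, and the two sets would form a blind pair of size $n>k$. Let $d(a)\le n-1$ be the distance from $c$ to $a$. Choose a set $B$ of $k$ agents that contains $b_0$ but not $c$.

We first encode computations as local changes to a word, as in the word reconfiguration of Wrochna (2018). For $F\subseteq\Gamma^6$, an infinite word is *$F$-free* if it has no factor in $F$. A *mixture* of two words takes, at each position, the letter of one of them. Two words are *compatible* if all their mixtures are $F$-free.

**Lemma 5.** *From a deterministic Turing machine $T$, started on the blank tape, one can compute an alphabet $\Gamma$, a set $F\subseteq\Gamma^6$, ultimately periodic $F$-free words $z,z'$, and a position $j_0$ such that:*

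*(a) If $T$ halts, there is a finite sequence of $F$-free words from $z$ to $z'$ that changes one letter at a time. Once the letter $z'[j_0]$ appears at position $j_0$, it stays there.*

*(b) If $z=z_0,\dots,z_r$ are consecutively compatible and $z_r[j_0]=z'[j_0]$, then $T$ halts within $2r$ steps.*

*Proof.* We may assume that $T$ has a one-way infinite tape, moves in every step, and erases the tape and returns to the first cell before halting. A configuration is an eventually blank word that starts with two end markers $\triangleright\triangleright$. It contains one *head letter*, which records the state and the scanned symbol.

A move to the right replaces a pair $\alpha\beta$ by $\alpha'\beta'$, where $\alpha$ and $\beta'$ are head letters. Following Kuroda (1964), we split it into four rules, using two fresh letters $L,R$ for each such replacement:
$$\alpha\beta\to L\beta\to LR\to\alpha'R\to\alpha'\beta' .$$
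Moves to the left are mirrored. No rule involves $\triangleright$.

Call a word *well-formed* if it is a configuration or one of the three intermediate words of a move. In a configuration, every applicable rule, forward or backward, changes the head letter. An intermediate word has no head letter, so only the rules of its own move apply, and only at the same two positions. Hence well-formed words are closed under the rules in both directions, and each has at most one successor.

The alphabet $\Gamma$ consists of two disjoint copies of these letters. We write two words $U,V$ as interleaved *tracks* $U[0]V[0]U[1]V[1]\cdots$, one in each copy. The set $F$ enforces the following conditions, all of which concern at most six consecutive letters:

- The two copies alternate.
- On each track, $\triangleright$ can be preceded only by $\triangleright$.
- If $j\ge1$ and $U[j]\ne V[j]$, then at positions $j-1,j$ or at positions $j,j+1$, the two tracks show the two sides of one rule.

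Suppose one track of an $F$-free word is well-formed. The tracks agree at position 1, since no rule involves $\triangleright$, and hence at position 0. If the well-formed track is a configuration, they can differ only at its head. If it is intermediate, they can differ only at the two positions of the move, and not at both, since each rule changes one letter. So the tracks are equal or one rule application apart.

Let $z$ carry the initial configuration on both tracks, and let $z'$ carry the halting configuration on both. Let $j_0$ be the position in $z'$ of the head letter of the first track.

For (a), perform each rule application of the run on the first track and then on the second. The halting head letter appears only in the last application.

For (b), let $(U,V)$ and $(U',V')$ be compatible, with $U$ well-formed. Compatibility forces the same alignment of the two copies. The words $(U,V)$ and $(U',V)$ are $F$-free. So $U'$ is well-formed and at most two rule applications, forward or backward, from $U$. The first track of $z_r$ contains the halting head letter and has no successor. Lemma 4 now gives (b). ∎

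**The specification.** Give the letters of $\Gamma$ and the elements of $F$ distinct nonzero codes of a common length $h$. If $y$ is first true at time $j$, its next $h$ values form a *query at $j$*. The query is a *challenge* if it encodes some $\eta\in F$, and a *probe* otherwise.

The formula $\Psi$ requires the system to answer a query at $j$ with an offset $e\in\{0,\dots,5\}$ and a letter $\gamma\in\Gamma$. For a probe, it requires $e=0$. For a challenge $\eta$, it requires $\gamma\ne\eta[e]$. With $t=j+e+h+1$, the answer is given as follows:

- Every agent $a$ sets all its outputs at time $t+d(a)$.
- Every agent in $B$ prints the code of $\gamma$ on all its outputs, starting at time $t+n$.

We say that cell $j+e$ is *opened* and *shows* $\gamma$. All outputs must be false at all other times, and forever if $y$ never holds. The answer lies in a bounded window after the first $y$, so $\Psi$ is a safety LTL formula.

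The formula $\varphi$ says that if the query is a probe at $j_0$, then $b_0$ prints $z'[j_0]$ starting at time $j_0+h+1+n$. It is local to $b_0$ and depends on a bounded prefix.

**Items 1 and 2.** Let $w$ be an ultimately periodic $F$-free word. A *selector* for $w$ assigns to each $j\in\mathbb N$ and $\eta\in F$ an offset $e$ with $w[j+e]\ne\eta[e]$, in a way that is ultimately periodic in $j$. Taking the least such offset gives a selector.

A word $w$ and a selector yield a $\Psi$-correct system. Agent $c$ reads the query and signals at the time $t$ given by the selector, using $e=0$ for probes. Any other agent $a$ first sees a true output at time $t+d(a)-1$, and it signals one step later. The agents in $B$ then print $w[t-h-1]$. Ultimate periodicity makes all these machines finite. Only $c$ depends on the selector, and only $B$ depends on $w$. Let $\mathcal S$ and $\mathcal S'$ be the systems for $z$ and $z'$ with their least selectors.

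Suppose $T$ halts, and let $w,w'$ be consecutive words in Lemma 5(a). They differ in one letter, so they are their only mixtures. For each $j$ and $\eta\in F$, some offset $e$ therefore satisfies both $w[j+e]\ne\eta[e]$ and $w'[j+e]\ne\eta[e]$. The least such offsets form a common selector. We replace $c$ to install this selector, and then replace $B$ to install $w'$. Continuing in this way, and finally installing the selector of $\mathcal S'$, gives a walk. By Lemma 5(a), the set of inputs on which $\varphi$ holds never shrinks.

**Item 3.** Consider only inputs on which no input proposition other than $y$ is ever true. In a $\Psi$-correct system, everything that $b_0$ reads before printing is determined by the opened cell. While it prints, it reads only constants and copies of its own output. The letter shown thus depends only on the cell. Every cell is opened by a probe, so the system defines a word $w\in\Gamma^\omega$. This word is $F$-free, because every challenge is answered.

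Let two $\Psi$-correct systems differ in at most $k$ agents, and let $w,w'$ be their words. We show that these words are compatible.

Suppose some agent in $B$ is unchanged. On a probe, the traces of the two systems agree until printing starts. By induction over the printed bits, the unchanged agent prints the same letter in both. Hence $w=w'$.

Otherwise all $k$ agents of $B$ are replaced, and $c$ is unchanged. All outputs are false until $c$ signals, so each query opens the same cell in both systems. For every $j$ and $\eta\in F$, the chosen offset $e$ thus satisfies $w[j+e]\ne\eta[e]$ and $w'[j+e]\ne\eta[e]$. So no mixture has the factor $\eta$ at position $j$.

The word of $\mathcal S$ is $z$, and the word of a $\varphi$-correct system has $z'[j_0]$ at position $j_0$. Lemma 5(b) completes the proof. ∎

### B.3 Proof of Theorem 4

**The case $k\ge\rho$.** Write $\mathcal S=\langle M_a\rangle_a$ and $\mathcal S'=\langle M'_a\rangle_a$. Choose one *root* in each source component. Every agent is at distance at most $n-1$ from the set of roots.

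The *relay* machine for a non-root $a$ simulates both $M_a$ and $M'_a$. Once it sees a raised version bit, it keeps its own bit raised from the next step on. It uses the output of $M'_a$ while its bit is raised, and that of $M_a$ otherwise. The migration has three phases.

First, replace the non-roots by relays, one at a time. No bit is ever raised, so the traces remain those of $\mathcal S$.

Second, replace all roots at once by machines that run $M'_a$ and raise their bit from time 0. An agent at distance $d$ has its bit raised from time $d$. Since $\mathcal S$ and $\mathcal S'$ start alike, induction on time shows that $M_a$ and $M'_a$ propose the same output during the first $n$ steps. From then on every agent follows $M'_a$. Apart from the version bits, the traces are now those of $\mathcal S'$. This step is a $k$-revision because $\rho\le k$ and $\mathcal S\preceq\mathcal S'$.

Third, replace the agents by the machines $M'_a$ one at a time, in order of decreasing distance from the roots. Each remaining relay still receives the bit along a shortest path, so the traces on the original propositions do not change.

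The migration has length at most $(n-\rho)+1+n\le2n$.

**The case $k<\rho$.** Choose $k+1$ agents from distinct source components. Let $A$ consist of one of them and $B$ of the others. Use the construction of Section B.1, preceded by $n$ steps in which all original outputs must be false. Then $\mathcal S$ and $\mathcal S'$ start alike, and both satisfy $\Phi=\Psi$. If $T$ halts, the walk constructed there is a migration.

For the converse, only the claim in the proof of item 3 needs a new argument, because $\Psi$ does not constrain the version bits. Replacing at most $k$ agents leaves one of the $k+1$ chosen components entirely unchanged. This component reads no output from outside itself, not even a version bit, so its outputs are unchanged on every input. It contains an agent of $A$ or of $B$. Hence $v$ is unchanged on both test inputs, or $u$ is. The rest of the proof applies as before, and a migration exists if and only if $T$ halts. ∎
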